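# Joint Tails of Normality Screens for Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider feature screening for high dimensional clustering, where every feature is tested for normality, and ask how likely it is that several correlated Gaussian features pass the screen together. A screen may be any rejection region that ignores the order, the location and the scale of the samples.

For a fixed number of features with a fixed nonsingular correlation matrix, sample size $n=p^\theta$ and levels $p^{-a_j}$, we find the exact exponent of the largest joint probability over all screens. For two features with correlation $\rho\in[0,1)$ and level $1/p$, this probability is $p^{-\Delta+o(1)}$, where
$$\Delta=\min\Big\{\frac{2}{1+\rho^3},\ \frac{2(1+\theta)}{1+\rho}-\theta\Big\}.$$
Gaussian hypercontractivity gives only $2/(1+\rho)$. There is a phase transition: the skewness test attains the worst exponent on one side, and the outlier test attains it on the other.

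We also find the exponent of the Kolmogorov–Smirnov screen for equally correlated features, and a sharp condition for the number of false selections to have Poisson variance. The main tool is a pointwise bound on the permanent of a random Mehler matrix.

## 1 Introduction

### 1.1 Background

Suppose we observe $n$ samples on $p\gg n$ features and wish to cluster the samples. The procedure of [Wang 2014], developed further in [Jin 2016], computes a Kolmogorov–Smirnov (KS) normality score for each feature, thresholds the scores by Higher Criticism, and applies PCA to the survivors. Chapter 5 of [Wang 2014] studies the null tail of one KS score and compares the KS score with the third moment on data.

The theory in both works takes the noise to be independent across features, but genes are correlated. This raises a question: *how much of the correlation between useless features survives a normality screen, and how does this depend on the screen?*

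### 1.2 Shape events

**Definition 1.1** A *shape statistic* is a Borel function on $\mathbb R^n$ that is invariant under permutations of the coordinates and under the maps $x\mapsto u\mathbf 1+vx$, $v>0$. A *shape event* is a set whose indicator is a shape statistic.

The KS, Shapiro–Wilk, Anderson–Darling, moment and outlier statistics are all examples. At the level of covariances our question has an elementary answer.

**Proposition 1.1** *Let $(x_i,y_i)$, $1\le i\le n$, be i.i.d. bivariate normal with correlation $\rho$. Nonconstant square-integrable shape statistics satisfy $|\mathrm{Corr}(f(x),g(y))|\le|\rho|^3$. The bound is $\rho^4$ if $f$ is even.*

Screening takes place at levels such as $1/p$. There Proposition 1.1 bounds the joint probability only by about $|\rho|^3/p$. One may guess that the scores behave at worst like Gaussian variables with correlation $\rho^3$. We show that this guess is right when $n$ exceeds an explicit power of $p$, and wrong below that power.

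### 1.3 Literature review

For arbitrary events of probability $p^{-a}$, the bound $p^{-2a/(1+\rho)}$ follows from hypercontractivity [Nelson 1973], and half-spaces are extremal [Borell 1985]. For $k$ features with correlation matrix $R$, the corresponding bound is $p^{-ka/\lambda_{\max}(R)}$ [Chen 2015]. We know of no earlier improvement of these exponents for the class of all normality tests.

The effect of correlation on large collections of $z$-scores is studied in [Efron 2007] and [Hall 2008]. For the sample skewness, the appearance of $\rho^3$ is classical [Lomnicki 1961].

A shape statistic sees a feature only as an unordered set, which links our question to the broken sample problem. In [Bai 2005] and [Jiao 2025], the likelihood ratio of two unordered samples is studied through its second moment and its limit law. We need a bound that holds outside events of probability $n^{-B}$ for every $B$. At that scale outliers contribute a term that is absent from the limit law.

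Two ideas in our proof are borrowed. Bounding a permanent by Wick's formula and the AM–GM inequality is used for permutation mixtures in [Han 2024]. Scaling a matrix to be nearly doubly stochastic before estimating its permanent is the method of [Linial 2000].

### 1.4 Content

Section 2 states the results. Section 3 proves the main theorem from five lemmas. Section 4 is a discussion, and Section 5 contains the remaining proofs.

## 2 Main results

### 2.1 Notations

Fix $\theta>0$, let $p\to\infty$, and set $n=\lceil p^\theta\rceil$. Let $X$ be an $n\times k$ matrix with i.i.d. $N(0,R)$ rows and with columns $x^{(1)},\dots,x^{(k)}$, where $R$ is a fixed nonsingular correlation matrix. Other means and variances make no difference to shape events.

Write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, and $R^{\circ m}$ for the entrywise $m$-th power of $R$. For $x\in\mathbb R^n$, let $\hat\sigma^2=n^{-1}\sum_i(x_i-\bar x)^2$ and $U(x)=(x-\bar x\mathbf 1)/\hat\sigma$. Under $\gamma_n$, $U(x)$ is independent of $(\bar x,\hat\sigma)$.

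For $a\in(0,\infty)^k$, define
$$\Gamma_p(R,a)=\sup P\big(x^{(j)}\in A_j,\ 1\le j\le k\big),$$
where the supremum is over shape events with $\gamma_n(A_j)\le p^{-a_j}$.

### 2.2 The exponent for an arbitrary screen

A *configuration* is a finite list $\omega=(\xi_3,\dots,\xi_M;z_1,\dots,z_q)$ of vectors in $\mathbb R^k$, with $M\ge3$ and $q\ge0$. Its *cost* is
$$J_R(\omega)=\sum_{m=3}^M\xi_m'(R^{\circ m})^{-1}\xi_m+\sum_{i=1}^q(z_i'R^{-1}z_i-\theta)_+,$$
and its *gain* in feature $j$ is
$$G_j(\omega)=\sum_{m=3}^M\xi_m(j)^2+\sum_{i=1}^q(z_i(j)^2-\theta)_+.$$
In units of $\sqrt{2\log p}$, the vector $\xi_m$ is a deviation of the standardized $m$-th Hermite moments of the features, and $z_i$ is the position of one outlying sample. Let
$$\Delta(R,a,\theta)=\inf\{J_R(\omega):G_j(\omega)\ge a_j\text{ for all }j\}.$$

**Theorem 2.1** *Fix $k\ge1$, a nonsingular correlation matrix $R$, $a\in(0,\infty)^k$ and $\theta>0$. As $p\to\infty$,*
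$$\Gamma_p(R,a)=p^{-\Delta(R,a,\theta)+o(1)}.$$

No smoothness is assumed of the events. However complicated a screen is, it cannot make the features more dependent, at this scale, than moments and outliers can.

### 2.3 Phase transition

**Theorem 2.2** *Suppose $k\ge2$, all off-diagonal entries of $R$ equal $\rho\in[0,1)$, and all $a_j$ equal $a$. Then*
$$\Delta=\min\Big\{\frac{ka}{1+(k-1)\rho^3},\ \frac{k(a+\theta)}{1+(k-1)\rho}-\theta\Big\}.$$
*The first term is the minimum if and only if*
$$\frac\theta a\ge\frac{k\rho(1+\rho)}{1+(k-1)\rho^3}.\tag{2.1}$$
*When (2.1) holds, the exponent is attained by the test that rejects for large $|\sum_iU_i^3|$. Otherwise it is attained by the test that rejects for large $\max_i|U_i|$.*

For $0<\rho<1$, both terms strictly exceed the exponent $ka/(1+(k-1)\rho)$ of unrestricted events.

### 2.4 The Kolmogorov–Smirnov screen

Let $KS(x)=\sqrt n\sup_t|n^{-1}\sum_i1\{U_i\le t\}-\Phi(t)|$, and put
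$$\varrho(\rho)=\frac{\arcsin\rho-\rho}{\pi/2-1}.$$

**Theorem 2.3** *Fix $k\ge1$ and $\theta>0$, and suppose all off-diagonal entries of $R$ equal $\rho\in[0,1)$. If $\eta_p>0$ and $\frac{2\pi}{\pi-2}\eta_p^2/\log p\to a>0$, then*
$$P\big(KS(x^{(j)})\ge\eta_p,\ 1\le j\le k\big)=p^{-ka/(1+(k-1)\varrho(\rho))+o(1)}.$$

The case $k=1$ agrees with the exponent in [Wang 2014, Theorem 5.2.1]. For $0<\rho<1$ we have $\varrho(\rho)<\rho^3$, and $\varrho(\rho)\sim\rho^3/(3\pi-6)\approx0.29\rho^3$ as $\rho\to0$. The KS exponent does not depend on $\theta$.

### 2.5 The number of false selections

Consider $p$ jointly Gaussian features, each correlated with at most $p^b$ others, with all correlations at most $\rho$ in absolute value. Screen each with the same shape event of level $\lambda p^{-a}$, and let $W$ be the number selected. Define
$$b^*=\min\Big\{a\,\frac{1-\rho^3}{1+\rho^3},\ (a+\theta)\frac{1-\rho}{1+\rho}\Big\}.$$

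**Corollary 2.4** *Fix $\rho,b\in(0,1)$, $a\in(0,1]$ and $\lambda,\theta>0$.*

- *If $b<b^*$, then $\mathrm{Var}(W)/E[W]\to1$ for every such screen and correlation structure. If also $a=1$, then $W$ converges in law to Poisson$(\lambda)$.*
- *If $b>b^*$, then $\mathrm{Var}(W)/E[W]\to\infty$ for some such screen and correlation structure.*

*For the KS screen, both claims hold with $b^*$ replaced by $a(1-\varrho(\rho))/(1+\varrho(\rho))$.*

| $\rho$ | unrestricted tests | all shape events | KS |
|---|---|---|---|
| 0.2 | 0.667 | 0.984 | 0.995 |
| 0.5 | 0.333 | 0.550 | 0.921 |
| 0.8 | 0.111 | 0.183 | 0.635 |

Table 2.1: The critical value of $b$ for $a=1$ and $\theta=0.65$. The second column is $(1-\rho)/(1+\rho)$.

## 3 Proof of Theorem 2.1

Since $\Delta(R,a,\theta)=\theta\Delta(R,a/\theta,1)$, it suffices to take $\theta=1$ and levels $n^{-a_j+o(1)}$. We drop $\theta$ from the notation and write $L=\log n$. Constants $C$ do not depend on $n$.

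Let $h_m$ be the orthonormal Hermite polynomials, and define
$$S_m(x)=n^{-1/2}\sum_ih_m(x_i),\qquad T_M(x)=\frac12\sum_{m=3}^MS_m(x)^2+\sum_i(x_i^2/2-L)_+.$$
The idea is that observing a noisy copy $y$ of a feature raises the probability of a shape event by a factor of at most about $e^{T_M(y)}$.

### 3.1 Some useful lemmas

The lemmas are proved in Section 5.

**Lemma 3.1** *Let $Z_i$ be i.i.d. Gaussian vectors of fixed law. Let $\tau$ be a fixed vector-valued function of at most polynomial growth, with $E\tau(Z_1)=0$ and nonsingular covariance $\Omega$. For fixed $\lambda$,*
$$E\big[e^{\sqrt{2L/n}\,\lambda'\tau(Z_1)};\ \|Z_1\|_\infty\le L\big]=1+(\lambda'\Omega\lambda+o(1))L/n.\tag{3.1}$$
*Moreover, $(2nL)^{-1/2}\sum_{i\le n}\tau(Z_i)$ satisfies the large deviation principle with speed $L$ and rate $\xi'\Omega^{-1}\xi$. This remains true if a bounded number of summands is omitted.*

Fix $r\in(0,1)$. Let $v(u)=(r^{m/2}h_m(u))_{m\ge0}\in\ell^2$, and let $v_{>M}(u)$ be its projection on the coordinates $m>M$. Mehler's formula says that
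$$K(u,u'):=\langle v(u),v(u')\rangle=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{u^2}2-\frac{(u-ru')^2}{2(1-r^2)}\Big).$$
Hence
$$K(u,u')\le C\min\{e^{u^2/2},e^{u'^2/2}\},\qquad\|v(u)\|^2\le Ce^{ru^2/(1+r)}.\tag{3.2}$$
Choose $w>1$ with $c:=1-2wr/(1+r)>0$, and call $u$ *remote* if $u^2>2wL$. If $u$ is not remote, then $\|v(u)\|^2\le Cn^{1-c}$. Let $D=\mathrm{diag}(1,r,r^2,\dots)$, and let $\sum^*$ denote a sum over non-remote entries.

**Definition 3.1** Given $(r,\delta,C_0,M)$, we call $x\in\mathbb R^n$ *regular* if:

- (a) $\max_i|x_i|\le C_0\sqrt L$, at most $C_0$ entries are remote, and $\sum_i\min\{1,e^{x_i^2/2}/n\}\le C_0L$;
- (b) $|S_m(x)|\le C_0\sqrt L$ for $1\le m\le M$;
- (c) $\|n^{-1}\sum^*v(x_i)v(x_i)'-D\|\le n^{-c/3}$ in operator norm, and $n^{-1}\sum^*\|v(x_i)\|^2\le C_0$;
- (d) $\|n^{-1/2}\sum^*v_{>M}(x_i)\|^2\le\delta L$.

**Lemma 3.2** *Given $r\in(0,1)$ and $B,\delta>0$, there are $C_0$ and $M_0$ such that, for each fixed $M\ge M_0$ and all large $n$, $\gamma_n(x\text{ is not regular})\le n^{-B}$.*

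The next lemma is the key step. Let $\Lambda(x,y)=\frac1{n!}\mathrm{per}[K(x_i,y_j)]_{i,j\le n}$, where per is the permanent.

**Lemma 3.3** *For all large $n$ and all regular $x$ and $y$,*
$$\Lambda(x,y)\le n^{6\delta/(1-r)}\exp\Big(\frac{S_1(x)^2+S_2(x)^2}2+T_M(y)\Big).$$

**Lemma 3.4** *(i) Every configuration satisfies*
$$J_R(\omega)+\sum_j(a_j-G_j(\omega))_+\ge\Delta(R,a).$$
*In particular, $\Delta(R,a)\le\sum_ja_j$ and $\Delta(R,a+\epsilon\mathbf 1)\le\Delta(R,a)+k\epsilon$.*

*(ii) With $R_r=(R-(1-r^2)I)/r^2$, we have $\liminf_{r\uparrow1}\Delta(R_r,a)\ge\Delta(R,a)$.*

**Lemma 3.5** *For fixed $M$ and any fixed nonsingular correlation matrix $R$,*
$$E\exp\Big(-\sum_j\big(a_jL-T_M(x^{(j)})\big)_+\Big)\le n^{-\Delta(R,a)+o(1)}.$$

### 3.2 Upper bound

Take $r$ so close to 1 that $R_r$ is a nonsingular correlation matrix. Write
$$X=rY+\sqrt{1-r^2}\,Z,$$
where $Y$ has i.i.d. $N(0,R_r)$ rows and $Z$ is an independent matrix of i.i.d. standard normals. Fix $B>\sum_ja_j$ and $\epsilon>0$. Put $\delta=(1-r)\epsilon/7$, and take $C_0$ and $M$ from Lemma 3.2.

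Let $x$ and $y$ be corresponding columns of $X$ and $Y$. Given $y$, the density of $x$ with respect to $\gamma_n$ is $\prod_iK(x_i,y_i)$. When we integrate over a permutation invariant set, we may replace this density by its symmetrization $\Lambda(x,y)$. So for a shape event $A$,
$$P(x\in A,\ x\text{ regular}\mid y)=\int_{A\cap\{\text{regular}\}}\Lambda(x,y)\,d\gamma_n(x).$$

The pair $(S_1,S_2)$ is a function of $(\bar x,\hat\sigma)$, so it is independent of $A$ under $\gamma_n$. By Lemma 3.1 and Varadhan's upper bound on a compact set,
$$E\big[e^{(S_1^2+S_2^2)/2};\ |S_1|,|S_2|\le C_0\sqrt L\big]\le n^{o(1)}.$$
Lemma 3.3 now gives, for large $n$, every shape event $A$ and every regular $y$,
$$P(x\in A,\ x\text{ regular}\mid y)\le\min\{1,\ n^\epsilon\gamma_n(A)e^{T_M(y)}\}.\tag{3.3}$$

Given $Y$, the columns of $X$ are independent. Multiplying (3.3) over the columns,
$$P(x^{(j)}\in A_j\text{ for all }j)\le2kn^{-B}+n^{k\epsilon+o(1)}E\exp\Big(-\sum_j\big(a_jL-T_M(y^{(j)})\big)_+\Big).$$
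By Lemma 3.5 this is at most $n^{-\Delta(R_r,a)+k\epsilon+o(1)}$, uniformly in the events. Let $\epsilon\to0$ and then $r\to1$, using Lemma 3.4(ii).

### 3.3 Lower bound

Fix $\epsilon>0$. By Lemma 3.4(i), there is a configuration $\omega$ with $G_j(\omega)\ge a_j+2\epsilon$ for all $j$ and with cost $J\le\Delta(R,a)+(2k+1)\epsilon$. We may assume that every $z_i'R^{-1}z_i>1$, because other vectors $z_i$ have no gain.

Take $B>J+\sum_ja_j+\epsilon$. Pad $\omega$ with zero vectors $\xi_m$ so that Lemma 3.2 applies to its $M$, with $r=1/2$ and $\delta=1$. We use the shape events
$$A_j=\{x:T_M(U(x))\ge(a_j+\epsilon)L\}.$$

First, we claim that
$$T_M(U(x))=T_M(x)+o(1)\quad\text{uniformly over regular }x.\tag{3.4}$$
Indeed, $U_i=x_i+u_0+u_1x_i$ with $u_0,u_1=O(\sqrt{L/n})$. The functions $h_m'(u)$ and $uh_m'(u)$ are linear combinations of $h_{m-2},h_{m-1},h_m$, and $m-2\ge1$ when $m\ge3$. Taylor expansion and (a)–(b) therefore give $S_m(U)-S_m(x)=O(L^C/\sqrt n)$. By (a), the second sum in $T_M$ has $O(L)$ nonzero terms at $x$ or at $U$, and each changes by $O(L^C/\sqrt n)$. This proves (3.4).

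When $k=1$ the cost equals the gain, so $\Delta=a$. Lemma 3.5 and (3.4) then give $\gamma_n(A_j)\le n^{-a_j-\epsilon+o(1)}$, so the events have the required levels.

Next, fix a small $\epsilon'>0$. For $I=(i_1<\dots<i_q)$, let $E_I$ be the event that:

- row $i_l$ of $X/\sqrt{2L}$ is within $\epsilon'$ of $z_l$, for every $l\le q$;
- $(2nL)^{-1/2}\sum_{i\notin I}h_m(X_{ij})$ is within $\epsilon'$ of $\xi_m(j)$, for all $j$ and $3\le m\le M$.

The vectors $(h_m(X_{1j}))_{j\le k}$ have covariance $R^{\circ m}$ and are uncorrelated for different $m$. By independence of the rows and Lemma 3.1, $P(E_I)\ge n^{-q-J-o(1)}$.

For small $\epsilon'$, a given row falls in one of the $q$ balls with probability at most $n^{-1-c'}$, where $c'>0$. So there is a constant $C_1$ such that more than $C_1$ rows do so with probability at most $n^{-q-B}$. Counting the events $E_I$ that occur, we obtain
$$C_1^q\,P\Big(\bigcup_IE_I\Big)\ge\binom nqn^{-q-J-o(1)}-n^{-B}=n^{-J-o(1)}.$$
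On this union, $T_M(x^{(j)})\ge(a_j+3\epsilon/2)L$ for all $j$, provided $\epsilon'$ is small. By (3.4) and Lemma 3.2, all the events $A_j$ hold together with probability at least $n^{-J-o(1)}$. Letting $\epsilon\to0$ completes the proof. □

## 4 Discussion

On gene data, [Wang 2014] finds that KS scores fit their null distribution better than third moments do. Theorems 2.2 and 2.3 show a further difference between the two, which is present even for exactly Gaussian data. Under correlation the third moment has the worst joint tail of any screen throughout the region (2.1), and the KS score always does strictly better than the worst case.

The gap between the theoretical and the empirical null of KS scores is left unexplained in [Jin 2016, Section 1.2], where dependence between genes is listed as a possible cause. Since $KS$ is even, Proposition 1.1 limits this effect. For jointly Gaussian features, the fraction of scores above any fixed threshold has variance at most $(4p^2)^{-1}\sum_{j,l}\rho_{jl}^4$.

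Our results concern exponents, so the factors $p^{o(1)}$ may matter at practical sample sizes. Theorem 2.1 keeps $k$ and $R$ fixed. We have not treated growing $k$, non-Gaussian noise, or the post-selection PCA step.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

We have $P(\|Z_1\|_\infty>L)\le Ce^{-L^2/C}$, which is smaller than every power of $n$. On the complementary event, the exponent in (3.1) is $O(L^C/\sqrt n)$, and a second-order expansion gives (3.1). Condition on $\max_i\|Z_i\|_\infty\le L$ and apply the Gärtner–Ellis theorem [Dembo 1998, Theorem 2.3.6]. The rate is $\sup_\lambda(2\lambda'\xi-\lambda'\Omega\lambda)=\xi'\Omega^{-1}\xi$. □

### 5.2 Proof of Lemma 3.2

The first two parts of (a) follow from union bounds, since an entry is remote with probability at most $n^{-w}$. The sum in the third part has terms in $[0,1]$ and mean $O(\sqrt L)$, so Chernoff's bound applies. Part (b) follows from Lemma 3.1.

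For (c) and (d) we use Bernstein's inequality in a Hilbert space [Pinelis 1994]. If $Z_i$ are i.i.d. with $\|Z_i\|\le b$ and $E\|Z_i\|^2\le\sigma^2$, then with probability at least $1-2e^{-t}$,
$$\Big\|\sum_i(Z_i-EZ_i)\Big\|\le C(\sigma\sqrt{nt}+bt).$$
We take $t=(B+1)L$. Note that $Evv'=D$ and $E\|v\|^2=1/(1-r)$.

For (c), take $Z_i=v(x_i)v(x_i)'1\{x_i\text{ not remote}\}$ with the Hilbert–Schmidt norm. Then $b,\sigma^2\le Cn^{1-c}$, so the average deviates from its mean by $O(\sqrt{Ln^{-c}})$. By (3.2), the mean differs from $D$ by at most
$$E[\|v\|^2;\text{ remote}]\le Cn^{-w(1-r)/(1+r)}\le Cn^{-c}.$$
The same argument for the scalars $\|v(x_i)\|^2$ gives the second part of (c).

For (d), take $Z_i=v_{>M}(x_i)1\{x_i\text{ not remote}\}$. Then $b\le Cn^{(1-c)/2}$ and $\sigma^2\le r^M/(1-r)$. Since $Ev_{>M}=0$, Cauchy–Schwarz gives $\sqrt n\|EZ_i\|\le Cn^{(1-w)/2}$. The norm in (d) is thus at most $C\sigma\sqrt{(B+1)L}+o(1)$, and (d) holds once $M$ is large. □

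### 5.3 Proof of Lemma 3.3

*Step 1: a spectral bound.* Let $Q$ be a real $N\times N$ matrix with singular values $\sigma_1>\sigma_2\ge\cdots$. We claim that
$$|\mathrm{per}\,Q|\le\frac{N!}{N^N}\,\sigma_1^N\prod_{l\ge2}(1-\sigma_l/\sigma_1)^{-1}.\tag{5.1}$$
Write the singular value decomposition as $Q=O_1\Sigma O_2'$, and let $g$ be a standard complex Gaussian vector. By Wick's formula,
$$\mathrm{per}\,Q=E\prod_i(O_1\Sigma^{1/2}g)_i\prod_j\overline{(O_2\Sigma^{1/2}g)_j}.$$
By the AM–GM inequality, each product has modulus at most $(N^{-1}\sum_l\sigma_l|g_l|^2)^{N/2}$. Since $E|g_l|^{2m}=m!$,
$$E\Big(\sum_l\sigma_l|g_l|^2\Big)^N=N!\sum_{m_1+\dots+m_N=N}\prod_l\sigma_l^{m_l}.$$
Factoring out $\sigma_1^N$ and summing geometric series gives (5.1).

*Step 2: the permanent without remote entries.* Delete the same number of entries, at most $2C_0$, from each of $x$ and $y$, including all remote ones. Let $N$ entries remain in each. In this step, sums over $i$ and $j$ run over the remaining entries, and sums over $m$ run over $1\le m\le M$.

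Write $\varepsilon_n$ for a number, vector or operator of norm $O(n^{-c'})$ for some $c'>0$, uniformly in $x$, $y$ and the deleted entries. Such terms absorb powers of $L$.

Let $\hat x_m=N^{-1/2}\sum_ih_m(x_i)$. By regularity, $\hat x_m=S_m(x)+\varepsilon_n$, and
$$\frac1N\sum_iv(x_i)v(x_i)'=D+\varepsilon_n,\qquad\Big\|\frac1{\sqrt N}\sum_iv_{>M}(x_i)\Big\|\le\sqrt{\delta L}+\varepsilon_n.\tag{5.2}$$
The same holds for $y$. Define $s_m,t_m=O(\sqrt L)$ by
$$\hat x_m=s_m+r^mt_m,\qquad\hat y_m=t_m+r^ms_m.$$
With $e_0,e_1,\dots$ the basis of $\ell^2$, put $s=\sum_mr^{m/2}s_me_m$ and $t=\sum_mr^{m/2}t_me_m$. Introduce the scaling factors
$$\alpha_i=1-\frac{\langle t,v(x_i)\rangle}{\sqrt N},\qquad\beta_j=1-\frac{\langle s,v(y_j)\rangle}{\sqrt N}.$$
By (a), all of them are $1+O(L^C/\sqrt n)$. Set $H_x=\sum_mr^mt_m\hat x_m$ and $H_y=\sum_mr^ms_m\hat y_m$. Taylor expansion and (5.2) give
$$\sum_i\log\alpha_i+\sum_j\log\beta_j=-H_x-H_y-\frac12\sum_mr^{2m}(s_m^2+t_m^2)+\varepsilon_n.\tag{5.3}$$

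Let $V_x$ have rows $\alpha_iv(x_i)'/\sqrt N$, and let $V_y$ have rows $\beta_jv(y_j)'/\sqrt N$. Put $Q=V_xV_y'$, so that $Q_{ij}=\alpha_i\beta_jK(x_i,y_j)/N$. Let $e=\mathbf 1/\sqrt N\in\mathbb R^N$. By (5.2), both $V_x'V_x$ and $V_y'V_y$ equal $D+\varepsilon_n$, and
$$V_x'e=\Big(1-\frac{H_x}N\Big)e_0+\frac{s+\zeta_x}{\sqrt N},\qquad V_y'e=\Big(1-\frac{H_y}N\Big)e_0+\frac{t+\zeta_y}{\sqrt N}.\tag{5.4}$$
Here $\zeta_x\perp e_0$ and $\zeta_x=N^{-1/2}\sum_iv_{>M}(x_i)+\varepsilon_n$, and likewise for $\zeta_y$.

We now bound the blocks of $Q$ with respect to $e$ and $\Pi=I-ee'$. First, by (5.4),
$$\mu:=e'Qe=1+\frac1N\Big(-H_x-H_y+\sum_mr^ms_mt_m+\vartheta\Big),\qquad|\vartheta|\le\delta L+\varepsilon_n.\tag{5.5}$$

Second, the vector $V_x(e_0+t/\sqrt N)$ has entries $N^{-1/2}(1-\langle t,v(x_i)\rangle^2/N)$, so it is within $O(L^C/N)$ of $e$. Comparing with $Qe=V_x(V_y'e)$ and using (5.4), we get
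$$\|Qe-e\|\le b:=2\sqrt{\delta L/N}.$$
By symmetry, $\|Q'e-e\|\le b$. So both off-diagonal blocks have norm at most $b$.

Third, $V_x'\Pi V_x=D-e_0e_0'+\varepsilon_n$, and likewise for $y$. Hence $\|\Pi Q\Pi\|\le r+\varepsilon_n$.

These three bounds imply that the singular values of $Q$ satisfy
$$\mu\le\sigma_1\le\mu+\frac{b^2}{1-r-o(1)},\qquad\sigma_2\le\|\Pi Q\|\le r+o(1).$$
Also, $\sum_l\sigma_l\le\|V_x\|_{HS}\|V_y\|_{HS}\le2C_0$ by (c). So the product in (5.1) is bounded by a constant. Combining (5.1), (5.3) and (5.5),
$$\log\frac{\mathrm{per}[K(x_i,y_j)]}{N!}\le\sum_mF_m+\frac{(5+o(1))\delta L}{1-r},$$
where $F_m=r^ms_mt_m+\frac12r^{2m}(s_m^2+t_m^2)$. Direct calculation gives
$$F_m=\tfrac12\hat x_m^2-\tfrac12(1-r^{2m})s_m^2=\tfrac12\hat y_m^2-\tfrac12(1-r^{2m})t_m^2.$$
Using the first form for $m\le2$ and the second for $m\ge3$, we conclude that
$$\frac{\mathrm{per}[K(x_i,y_j)]}{N!}\le n^{\frac{(5+o(1))\delta}{1-r}}\exp\Big(\frac{S_1(x)^2+S_2(x)^2}2+\frac12\sum_{m=3}^MS_m(y)^2\Big).\tag{5.6}$$

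*Step 3: the remote entries.* Group the permutations in $\Lambda(x,y)$ by the set $\mathcal M$ of matched pairs $(i,j)$ in which $x_i$ or $y_j$ is remote. Then $l=|\mathcal M|\le2C_0$ and $(n-l)!/n!\le2n^{-l}$. Therefore $\Lambda(x,y)$ is at most the right side of (5.6) times
$$2\sum_{\mathcal M}\prod_{(i,j)\in\mathcal M}K(x_i,y_j)/n.\tag{5.7}$$

Put $\psi(u)=\min\{1,e^{u^2/2}/n\}$. In each pair of $\mathcal M$, at least one entry has $\psi=1$, so (3.2) gives
$$K(x_i,y_j)/n\le C\psi(x_i)\psi(y_j)e^{(y_j^2/2-L)_+}.$$
Each $j$ occurs at most once in $\mathcal M$. By (a), the quantity (5.7) is at most
$$2e^{\sum_j(y_j^2/2-L)_+}\sum_{l\le2C_0}(CC_0^2L^2)^l=n^{o(1)}e^{\sum_j(y_j^2/2-L)_+}.$$
Together with (5.6), this proves the lemma. □

### 5.4 Proof of Lemma 3.4

For (i), suppose $d=a_j-G_j(\omega)>0$. Append the vector $z$ equal to $\sqrt{1+d}$ times the $j$-th column of $R$. It costs $d$ and gains $d$ in feature $j$. Doing this for each such $j$ makes the configuration feasible.

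For (ii), we use the fact that for every nonempty set $S$ of coordinates,
$$z'R^{-1}z\ge z_S'(R_{S,S})^{-1}z_S\ge\|z_S\|^2/\lambda_{\max}(R_{S,S}).\tag{5.8}$$
Call $z$ *shared* if at least two of its coordinates exceed 1 in absolute value. Let $\rho_*<1$ bound the absolute off-diagonal entries of $R_r$ for all $r$ near 1. By (5.8) applied to $R_r$, a vector that is not shared costs at least its total gain, and a shared vector has $z'R_r^{-1}z\ge2/(1+\rho_*)>1$.

By the Schur product theorem, $R^{\circ m}\succeq\lambda_{\min}(R)I$. Also, $\sup_m\|R_r^{\circ m}-R^{\circ m}\|\to0$ as $r\to1$. Hence $(R^{\circ m})^{-1}\preceq(1+o(1))(R_r^{\circ m})^{-1}$, uniformly in $m\ge1$.

Take a feasible $\omega$, and obtain $\omega'$ by removing every $z_i$ that is not shared. The facts above give, uniformly in $\omega$,
$$J_R(\omega')\le(1+o(1))J_{R_r}(\omega'),\qquad\sum_j(a_j-G_j(\omega'))_+\le J_{R_r}(\omega)-J_{R_r}(\omega').$$
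By (i), $\Delta(R,a)\le(1+o(1))J_{R_r}(\omega)$. Taking the infimum over $\omega$ proves (ii). □

### 5.5 Proof of Lemma 3.5

Call a row $X_i$ shared if $X_i/\sqrt{2L}$ is shared. By (5.8), this has probability at most $n^{-1-c'}$ for some $c'>0$. Fix $B>\sum_ja_j$. The integrand is at most 1, so at a cost of $O(n^{-B})$ we may assume, for some constant $C_1$, that:

- at most $C_1$ rows are shared;
- all entries of $X$ and all $S_m(x^{(j)})$, $m\le M$, are at most $C_1\sqrt L$ in absolute value.

Let $\omega$ be the configuration with $\xi_m(j)=S_m(x^{(j)})/\sqrt{2L}$ whose vectors $z_l$ are the shared rows divided by $\sqrt{2L}$.

Put $\pi(X_i)=\sum_j(X_{ij}^2/2-L)_+$ if $X_i$ is not shared and $\|X_i\|_\infty\le C_1\sqrt L$, and put $\pi(X_i)=0$ otherwise. At most one term of this sum is nonzero, so
$$E[e^{\pi(X_1)}-1]\le k\,E\big[e^{X_{11}^2/2-L};\ |X_{11}|\le C_1\sqrt L\big]=O(\sqrt L/n).\tag{5.9}$$
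The integrand in the lemma is at most
$$e^{\sum_i\pi(X_i)}\,n^{-\sum_j(a_j-G_j(\omega))_+}.$$

The possible values of $\omega$ form a bounded set of bounded dimension. Split it into finitely many cells of diameter at most $\epsilon$, each with a fixed number $q$ of shared rows. Pick a point $\omega^0=(\xi^0;z_1^0,\dots,z_q^0)$ in a cell.

There are at most $n^q$ choices for the indices of the shared rows. For each choice, these rows take values compatible with the cell with probability at most
$$n^{-\sum_l(z_l^0)'R^{-1}z_l^0+O(\epsilon)}.$$
The other rows are independent of them, and their normalized Hermite sums must lie within $2\epsilon$ of $\xi^0$.

Let $\Omega=\mathrm{diag}(R^{\circ3},\dots,R^{\circ M})$. By (5.9), the estimate (3.1) remains valid with an extra factor $e^{\pi}$ inside the expectation. The exponential Markov inequality with $\lambda=\Omega^{-1}\xi^0$ then bounds the contribution of the other rows, including the weight $e^{\sum\pi}$, by $n^{-(\xi^0)'\Omega^{-1}\xi^0+O(\epsilon)}$.

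In total, the cell contributes at most
$$n^{-J_R(\omega^0)-\sum_j(a_j-G_j(\omega^0))_++O(\epsilon)}\le n^{-\Delta(R,a)+O(\epsilon)},$$
by Lemma 3.4(i). Sum over the cells and let $\epsilon\to0$. □

### 5.6 Proof of Theorem 2.2

The single vector $\xi_3=\sqrt a\,\mathbf 1$ and the single vector $z=\sqrt{a+\theta}\,\mathbf 1$ are each feasible. Their costs are the two terms in the statement. Write the smaller one as $\kappa ka$, so that $\kappa\le1$.

Cap the gain of each vector at $a$ in each feature. The capped gains of a feasible configuration total at least $ka$. It therefore suffices to show that each vector costs at least $\kappa$ times its total capped gain.

For $\xi_m$, this follows from $\lambda_{\max}(R^{\circ m})\le1+(k-1)\rho^3$.

Now let $z$ have exactly $s\ge1$ coordinates with $z(j)^2>\theta$, and let its total capped gain be $g\le sa$. Put $\lambda_s=1+(s-1)\rho\le s$. By (5.8), its cost is at least $(g+s\theta)/\lambda_s-\theta$. The ratio of cost to gain is thus at least
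$$\frac1{\lambda_s}+\frac\theta g\Big(\frac s{\lambda_s}-1\Big)\ge\frac{a+\theta}{a\lambda_s}-\frac\theta{sa}.$$
The right side is concave in $1/s$, so it is smallest at $s=1$ or at $s=k$. Both values are at least $\kappa$. This proves the formula for $\Delta$, and (2.1) follows by algebra.

For attainment, repeat Section 3.3 with the better of the two single vectors, with $a$ increased by $2\epsilon$. Replace $T_M$ by $S_3^2/2$ or by $(\max_ix_i^2/2-L)_+$, respectively. These statistics are at most $T_M$, so the level bound persists. They also satisfy (3.4), and the events $E_I$ still force them above the threshold. Finally, $S_3(U)=\sum_iU_i^3/\sqrt{6n}$. □

### 5.7 Proof of Theorem 2.3

Let
$$g_t(u)=1\{u\le t\}-\Phi(t)+\phi(t)u+\tfrac12t\phi(t)(u^2-1),\qquad\mathbb G(t)=n^{-1/2}\sum_ig_t(x_i).$$
The function $g_t$ is the indicator with its Hermite components of degree at most 2 removed.

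*Reduction to finitely many points.* Let $\nu$ be the ordinary empirical process of $x$. Then $KS(x)$ is the supremum over $t$ of
$$\big|\nu(\bar x+\hat\sigma t)+\sqrt n\,[\Phi(\bar x+\hat\sigma t)-\Phi(t)]\big|.$$
Fix $B$ and $d>0$. Outside an event of probability $O(n^{-B})$, two statements hold.

- We have $S_1,S_2=O(\sqrt L)$, so the second term is $\phi(t)S_1+t\phi(t)S_2/\sqrt2+o(1)$, uniformly in $t$.
- On every interval of Gaussian mass at most $d$, $\nu$ oscillates by at most $C\sqrt{(B+2)dL}$. This follows from Bernstein's inequality, a union bound over endpoints $\Phi^{-1}(i/n)$, and monotonicity.

Both $\phi(t)$ and $t\phi(t)$ are uniformly continuous functions of $\Phi(t)$. So for every $\epsilon>0$ there is a fixed finite set $\mathcal T\ni0$ such that, with probability $1-O(n^{-B})$,
$$\Big|KS(x)-\max_{t\in\mathcal T}|\mathbb G(t)|\Big|\le\epsilon\sqrt L.\tag{5.10}$$

*The largest covariance.* Let $C_\rho(t)$ be the covariance of $g_t$ evaluated at two standard normals with correlation $\rho\in[0,1]$. The derivative of the bivariate normal distribution function in the correlation is its density. It follows that
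$$C_\rho(t)=\frac{e^{-t^2}}{2\pi}\int_0^\rho\Big(\frac{e^{t^2s/(1+s)}}{\sqrt{1-s^2}}-1-st^2\Big)ds.$$
We claim that $C_\rho(t)\le C_\rho(0)=(\arcsin\rho-\rho)/(2\pi)$.

Put $u=t^2$, $\beta=(1-s^2)^{-1/2}$ and $h=s/(1+s)\le1/2$. The integrand is $\sum_lc_lu^l/l!$, where $c_0=\beta-1\ge\beta s^2/2$, $c_1=\beta h-s$, and $c_l=\beta h^l$ for $l\ge2$. Since $s\ge h$ and $s/(1+s)^3\le4/27$,
$$c_1\le c_0/2,\qquad c_2\le2c_0,\qquad c_3\le c_0/3,\qquad c_l\le c_0/6\quad(l\ge4).$$
Therefore
$$c_0e^u-\sum_l\frac{c_lu^l}{l!}\ge c_0u\Big(\frac{(2u-3)(u-3)}{18}+\frac{5u^3}{144}\Big).$$
The first fraction is at least $-1/16$. It is negative only when $u>3/2$, where the second exceeds $1/9$. This proves the claim.

*The joint tail.* Let $\mathbb G_j$ be the process of feature $j$. By the Hermite expansion and Cauchy–Schwarz, $|\mathrm{Cov}(\mathbb G_j(t),\mathbb G_l(t'))|\le C_\rho(0)$ for $j\ne l$. Hence every sum $\sum_j\pm\mathbb G_j(t_j)$ has variance at most
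$$V=kC_1(0)+k(k-1)C_\rho(0)=\frac{\pi-2}{4\pi}\,k\,\big(1+(k-1)\varrho(\rho)\big).$$
By (5.10), if all $k$ scores are at least $\eta_p$, then one of finitely many such sums is at least $k(\eta_p-\epsilon\sqrt L)$, outside an event of probability $O(n^{-B})$. Apply Lemma 3.1, take $B$ large and let $\epsilon\to0$. This gives the upper bound $\exp(-k^2\eta_p^2/(2V)+o(L))$.

Lemma 3.1 gives the matching lower bound for the event that $\mathbb G_j(0)>\eta_p+\epsilon\sqrt L$ for all $j$. Substituting the value of $\eta_p$ completes the proof. □

### 5.8 Proofs of Proposition 1.1 and Corollary 2.4

Let $f_d$ be the projection of $f$ on the $d$-th Wiener chaos. Mehler's formula gives
$$\mathrm{Cov}(f(x),g(y))=\sum_{d\ge1}\rho^d\langle f_d,g_d\rangle.\tag{5.11}$$
If $f$ is a shape statistic, then $f_1$ and $f_2$ are symmetric polynomials of degree at most 2. They are therefore functions of $(\bar x,\hat\sigma)$ and independent of $f$. Hence $\|f_d\|^2=E[ff_d]=0$ for $d=1,2$. If $f$ is even, then also $f_3=0$. Proposition 1.1 follows from Cauchy–Schwarz.

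For the corollary, take $f=g=1_A$ in (5.11). The covariance at any correlation in $[-\rho,\rho]$ is bounded in absolute value by the covariance at $\rho$. By Theorems 2.1 and 2.2 with $k=2$, this is at most $p^{-a-b^*+o(1)}$. So the off-diagonal terms of $\mathrm{Var}(W)$ total at most $p^{1-a+b-b^*+o(1)}$ in absolute value, which is $o(E[W])$ when $b<b^*$.

Each feature is independent of the whole set of features uncorrelated with it. The Chen–Stein bound [Arratia 1989, Theorem 1] therefore controls the total variation distance from $W$ to a Poisson law with the same mean. The bound is a constant times the sum of the products of marginal probabilities over neighboring or equal pairs and the joint probabilities over distinct neighboring pairs. When $a=1$, this is $O(p^{b-1})+p^{b-b^*+o(1)}$, which tends to 0.

When $b>b^*$, take independent blocks of size $\lfloor p^b\rfloor$ with common correlation $\rho$, and use the test that attains the exponent in Theorem 2.2. Since $b^*<a$, each within-block covariance is $p^{-a-b^*+o(1)}$. Hence $\mathrm{Var}(W)/E[W]\to\infty$.

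For the KS screen, use Theorem 2.3 in the same arguments, with $k=1$ to locate the threshold and $k=2$ for the joint probability. □
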